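\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problemstatement}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Many Regions Does Self-Triggered Control Need?\\ A Dimension-Free Data-Rate Theorem for Periodic Sampling Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Region-based self-triggered control (STC) assigns one inter-event time to each of finitely many regions of the state space. We determine, up to a factor of four in every dimension, how many regions are needed to follow a periodic sampling pattern locally. The pattern must have distinct inter-event times, respect the triggering condition in a non-degenerate way, and be stabilizable through timing. The last two conditions hold for every exponentially attracting periodic orbit of event-triggered control (ETC) with transversal events. The linearization of the pattern defines a number $Q$. For every small accuracy $\eps$, at most $4Q$ regions follow the pattern from an open set of states under perturbations proportional to $\eps$, and fewer than $Q$ regions cannot. For period one, $Q$ is the product of the moduli of the unstable eigenvalues at frozen inter-event time, and the lower bound needs no perturbations. We also give linear loops of dimension $n$ whose best average inter-event time with $q$ regions, on a set of positive measure, is of order $(\log q)/n$ for $5\le q\le e^{n/10}$. For a variant of these loops, coming within a factor of two of the update rate of ETC on an open cone takes exponentially many regions.
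\end{abstract}

\section{Introduction}
A control loop that shares a network should be updated only when it has to be. Event-Triggered Control (ETC) does so by monitoring a triggering condition \cite{tabuada}. Self-Triggered Control (STC) avoids the monitoring: from the last sample it computes an inter-event time that does not exceed the one of ETC \cite{tosample,isochrony}. In \emph{region-based} STC this computation is a look-up in a finite partition of the state space. Such schemes were proposed for linear systems in \cite{fiter}. Delimpaltadakis and Mazo \cite{source,perturbed} obtained them for nonlinear systems, by fixing $q$ inter-event times first and delimiting the regions by approximations of isochronous manifolds.

Two advantages are put forward in \cite{source}. The number $q$ does not depend on the dimension of the system, and it trades online computation against the number of updates. The supporting argument compares STC with ETC at one given state. However, the number of updates is a property of whole trajectories, and changing one inter-event time changes all later samples. The inter-event times of ETC may settle on a constant, settle on a periodic pattern, or behave chaotically \cite{postoyan,chaos}. Early sampling can raise their average \cite{gleizer}. For linear systems with a given conic partition, \cite{rajan} gives conditions for convergence to a constant or periodic pattern. These works leave open how many regions it takes to sustain a given sampling behaviour, and whether that number is indeed free of the dimension.

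We approach the question by regarding the inter-event time as a scalar control input. ETC applies a continuous feedback to this input, and can thereby stabilize a pattern that is unstable when the times are frozen. A scheme with $q$ regions has to do the same with a static quantizer of $q$ levels. This suggests a data-rate theorem, in which $\log q$ must exceed the entropy of the pattern. The setting differs from that of \cite{khojasteh}, where event times carry information to a decoder; here they act on the plant.

The classical data-rate theorems \cite{wong,tatikonda,nair,matveev,kostina} provide the method for a lower bound. Their constructions for vector systems, however, use memory, time-varying quantizers or blocks of inputs, so the number of distinct input values is not controlled. A region-based scheme has no memory, and each distinct value costs a region. Among static quantizers, the logarithmic one of \cite{elia} has infinitely many levels, and the results of \cite{fagnani} concern scalar systems. Rounding a linear feedback, as in \cite{picasso}, leads to bounds in terms of $\ell^1$ norms, which the entropy does not control uniformly in the dimension. The linear problem is also related to interior points of self-affine sets, for which the criterion of \cite{hare} deteriorates with the dimension.

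To remove the dimension, we adapt the recent proof of the Koml\'os conjecture by Guo, Fang and Lu \cite{gfl}, and its simplification by Karingula and Lovett \cite{kl}, to a causal rounding problem. The contributions are as follows:
\begin{itemize}
\item For a periodic pattern with distinct inter-event times that satisfies Assumption \ref{ass}, the number of regions needed to follow it locally and robustly lies between $Q$ and $4Q$ (Theorem \ref{main}). The number $Q$ is computed from the linearization. It involves neither the accuracy nor the dimension.
\item For exponentially attracting ETC patterns with continuous inter-event times on their basin, $O(\log(1/\eps))$ further regions extend the scheme to any compact subset of the basin. They are visited only during the transient (Corollary \ref{global}).
\item For stabilizable periodic linear systems, static quantizers with fixed levels meet the data-rate constraints to within two bits per input (Theorem \ref{linear}).
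\item For an explicit family of linear loops we determine the trade-off between regions and updates up to constant factors (Theorem \ref{tradeoff}). In a variant, matching ETC within a factor of two on an open cone requires exponentially many regions (Corollary \ref{curse}).
\end{itemize}
Thus the dimension affects the number of regions only through the entropy, but the entropy can be proportional to the dimension. Our results count regions. They do not bound the cost of testing membership in one.

\section{Notation and Preliminaries}
\subsection{Notation}
The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We write $\Zp$ for the integers modulo $p$ and $S^c$ for the complement of $S\subset\Zp$. Objects indexed by $\Zp$ are extended periodically to $\mathbb{Z}$. A linear map is \emph{Schur} if all its eigenvalues have modulus less than one, and \emph{expanding} if all have modulus greater than one. The Mahler measure of a linear map $A$ is $\mathfrak{M}(A)=\prod\max(1,|\lambda|)$, where $\lambda$ runs over its eigenvalues with multiplicity. Empty products equal one.

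\subsection{Event-Triggered Control Systems}
Let $\zeta(t;x)\in\real^n$ be the solution of the sample-and-hold loop
\begin{equation}\label{loop}
\dot\zeta=f(\zeta,\upsilon(x)),\qquad \zeta(0)=x,
\end{equation}
where $x$ is the last sample and $f,\upsilon\in\mathcal{C}^1$. Let $\phi$ be a continuous triggering function with $\phi(x,0)<0$ for $x\ne0$. The ETC inter-event time is
\[
\tau(x)=\inf\{t>0:\ \phi\big(\zeta(t;x),\,x-\zeta(t;x)\big)\ge0\}.
\]
Away from the origin it is positive and lower semicontinuous. It is $\mathcal{C}^1$ near $x$ if $\phi\in\mathcal{C}^1$ and the event is transversal, i.e. the time derivative of $\phi$ at $\tau(x)$ is non-zero.

We describe consecutive samples by a map $x_{i+1}=\Phi(x_i,T_i)$ on a $d$-dimensional manifold $\mathcal{X}$, where $T_i$ is the $i$-th inter-event time. Three choices are of interest:
\begin{enumerate}
\item $\mathcal{X}$ is an open subset of $\real^n$ and $\Phi(x,t)=\zeta(t;x)$. This covers the limit cycles that occur in practical stabilization.
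\item The loop and the triggering function are homogeneous, and $\mathcal{X}$ is the space of rays (or of lines, for linear loops with quadratic $\phi$). If the loop has degree $\alpha$, then $\tau(\lambda x)=\lambda^{-\alpha}\tau(x)$ \cite{tosample}, and time is measured in units of $|x|^{-\alpha}$. For $\alpha=0$ this is ordinary time. For $\alpha>0$ a region thus fixes a normalized time, unlike in \cite{source}. Some normalization is unavoidable there, as $\tau(x)\to\infty$ when $x\to0$.
\item The loop is not homogeneous, and $\mathcal{X}$ is a neighbourhood of the origin in polar coordinates (see Appendix C).
\end{enumerate}

\subsection{Self-Triggered Implementation}
A \emph{scheme with $q$ regions} consists of disjoint sets $\reg_1,\dots,\reg_q\subset\mathcal{X}$ and times $\tau_1,\dots,\tau_q>0$ such that
\begin{equation}\label{admissible}
\tau_j\le\tau(x)\quad\text{for all }x\in\reg_j.
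\end{equation}
The scheme sets $T_i=\tau_j$ whenever $x_i\in\reg_j$. By \eqref{admissible} the triggering function never becomes positive, so every guarantee that rests on $\phi\le0$ is kept. The regions need only cover the set in which the system operates.

\section{Problem Statement}
\begin{definition}[Sampling Pattern]
A pattern of period $p$ is a family $\Gamma=(\bar x_k,\bar\tau_k)_{k\in\Zp}$ of distinct points $\bar x_k\in\mathcal{X}$ and distinct times $\bar\tau_k>0$, such that $\Phi(\bar x_k,\bar\tau_k)=\bar x_{k+1}$.
\end{definition}
For $p=1$ and a linear loop, a pattern is an invariant line sampled at a constant rate. We fix a chart around each $\bar x_k$, and take sums and distances in these charts.

\begin{definition}[Following a Pattern]
A sequence $(x_i,T_i)_{i\ge0}$ $\eps$-follows $\Gamma$ if $|x_i-\bar x_i|\le\eps$ and $|T_i-\bar\tau_i|\le\eps$ for all $i$. A scheme $\eps$-follows $\Gamma$ with margin $\gamma\ge0$ if there is a non-empty open set of initial states from which every solution of
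\begin{equation}\label{perturbed}
x_{i+1}=\Phi(x_i,T_i)+\omega_i,\qquad|\omega_i|\le\gamma\eps,
\end{equation}
stays in the union of the regions and $\eps$-follows $\Gamma$.
\end{definition}
Such a scheme reproduces the average inter-event time of $\Gamma$ to within $\eps$.

\begin{problemstatement}
Given a pattern $\Gamma$, find the least number of regions with which $\Gamma$ can be $\eps$-followed for all small $\eps$. The regions and their times may depend on $\eps$.
\end{problemstatement}

\section{Sampling Patterns, Entropy and the Number of Regions}
\subsection{The Entropy of a Pattern}
Let $F_k=\partial_x\Phi(\bar x_k,\bar\tau_k)$ and $b_k=\partial_t\Phi(\bar x_k,\bar\tau_k)$. To first order, the deviations $y_i=x_i-\bar x_i$ and $u_i=T_i-\bar\tau_i$ obey
\begin{equation}\label{lin}
y_{i+1}=F_iy_i+b_iu_i .
\end{equation}

\begin{assumption}\label{ass}
The pattern has the following properties:
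\begin{itemize}
\item $\Phi$ is $\mathcal{C}^1$ near each $(\bar x_k,\bar\tau_k)$, $\tau$ is lower semicontinuous at each $\bar x_k$, and $\bar\tau_k\le\tau(\bar x_k)$.
\item Let $\mathcal{D}=\{k:\bar\tau_k=\tau(\bar x_k)\}$. Put $\sigma_k=\tau$ for $k\in\mathcal{D}$, and $\sigma_k\equiv\bar\tau_k$ otherwise. If $\mathcal{D}\ne\emptyset$, then each $\sigma_k$ is $\mathcal{C}^1$ near $\bar x_k$, and the composition over one period of the maps $x\mapsto\Phi(x,\sigma_k(x))$ has a derivative at $\bar x_0$ without the eigenvalue $1$.
\item System \eqref{lin} is stabilizable by a periodic linear feedback.
\end{itemize}
\end{assumption}

We call $\Gamma$ an \emph{exponentially attracting ETC pattern} if $\mathcal{D}=\Zp$, $\Phi$ and $\tau$ are $\mathcal{C}^1$ near the pattern, and the derivative in the second item is Schur. Such patterns satisfy Assumption \ref{ass}, since the gains $D\tau(\bar x_k)$ stabilize \eqref{lin}. The assumption also admits unstable periodic orbits of ETC, in the spirit of \cite{ogy}, and patterns that sample early.

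Let $\Pi=F_{p-1}\cdots F_0$. The \emph{entropy} of $\Gamma$ per sample is
\[
h=\tfrac1p\ln\mathfrak{M}(\Pi).
\]
It is computed with the times frozen, so it can be positive when $\Gamma$ attracts the ETC trajectories. Some modes may respond to the timing of certain phases only. For $S\subset\Zp$, let
\[
V_k(S)=\mathrm{span}\{F_{k-1}\cdots F_{j+1}b_j:\ j<k,\ (j\bmod p)\in S\}
\]
be the subspace reachable with the phases in $S$. Then $F_kV_k(S)\subset V_{k+1}(S)$. Let $M(S)$ be the Mahler measure of the map induced by $\Pi$ on $\real^d/V_0(S^c)$. It measures the expansion that only the phases in $S$ can counteract. Define
\begin{equation}\label{Q}
Q=\min\Big\{\sum_{k\in\Zp}m_k:\ m\in(0,\infty)^p,\ \prod_{k\in S}m_k\ge M(S)\text{ for all }S\ne\emptyset\Big\}.
\end{equation}
Since $M(\Zp)=e^{ph}$, the inequality of arithmetic and geometric means gives $Q\ge pe^h$. If each single phase suffices to stabilize \eqref{lin}, then $M(S)=1$ for $S\ne\Zp$, and $Q=pe^h$. In particular, $Q=\mathfrak{M}(F_0)$ for $p=1$.

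\subsection{The Number of Regions}
\begin{theorem}\label{main}
Consider a pattern $\Gamma$ and let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] There is $\gamma>0$ such that, for all small $\eps$, some scheme with at most $4Q$ regions $\eps$-follows $\Gamma$ with margin $\gamma$.
\item[(b)] Let $q<Q$ and $\gamma>0$. For all small $\eps$, no scheme with $q$ regions $\eps$-follows $\Gamma$ with margin $\gamma$.
\item[(c)] Let $q<pe^h$. For all small $\eps$ and every set of $q$ times, the initial states from which some sequence of these times $\eps$-follows $\Gamma$, without perturbations, form a set of measure zero.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
Part (c) applies to every way of choosing among $q$ times, including rules with memory or randomization. When $Q=pe^h$, such rules therefore save at most a factor of four over a static partition.
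\end{remark}

\subsection{Isochronous Partitions for the Transient}
The regions of Theorem \ref{main} cover a neighbourhood whose size is proportional to $\eps$. To reach it we round the ETC time down to a finite set, as in \cite{source}, but with times that cluster around those of the pattern.

\begin{corollary}\label{global}
Let $\Gamma$ be an exponentially attracting ETC pattern. Suppose that $\tau$ is finite and continuous on its basin of attraction, and that $\Phi$ is continuous near the graph of $\tau$ over the basin. Let $\mathcal{B}$ be a compact subset of the basin. For all small $\eps$ there is a scheme with $O(\log(1/\eps))$ regions under which every unperturbed trajectory from $\mathcal{B}$, after finitely many samples, $\eps$-follows $\Gamma$ and visits at most $4Q$ regions. The implied constant depends on the system and on $\mathcal{B}$.
\end{corollary}
\begin{proof}
See Appendix.
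\end{proof}
For such systems, the gap between the long-run update rates of STC and ETC can be made exponentially small in the number of regions.

\section{Static Quantization within Two Bits of the Data Rate}
Theorem \ref{main}(a) rests on the following result about linear systems.

\begin{theorem}\label{linear}
Let the periodic system \eqref{lin} be stabilizable, and let $\Delta_k>0$, $k\in\Zp$, satisfy
\begin{equation}\label{rate}
\prod_{k\in S}\frac1{4\Delta_k}>M(S)\quad\text{for all }S\ne\emptyset .
\end{equation}
There are $w_k>0$, $\lambda<1$ and symmetric polytopes $Y_k$, each containing the origin in its interior, with the following property. For every $y\in Y_k$ there is a closed interval $J\subset(-\frac12,\frac12)$ of length $\Delta_k$ such that
\[
F_ky+w_kb_kv\in\lambda Y_{k+1}\quad\text{for all }v\in J.
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}
If $\Delta_k=1/(q_k+1)$ for an integer $q_k$, then $J$ contains one of the $q_k$ points of
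\begin{equation}\label{digits}
D_k=\{j\Delta_k-\tfrac12:\ j=1,\dots,q_k\}.
\end{equation}
For any $m$ that is feasible in \eqref{Q}, the choice $q_k=\lfloor4m_k\rfloor$ satisfies \eqref{rate}.

\begin{remark}
A time-invariant system $y^+=Fy+\sum_kb_ku_k$ with $p$ inputs is the case $F_0=F$, $F_1=\dots=F_{p-1}=I$. The constraints in \eqref{Q} are then rate constraints of the kind known for several channels (see e.g. \cite{matveev}). By Theorem \ref{linear}, two more bits per input suffice to keep a bounded neighbourhood of the origin invariant with a static feedback and fixed input levels.
\end{remark}

The proof has two steps. First, we design a linear feedback whose response to each rounding error has small energy. Then we convert these energy bounds into a bound on the peak of the input.

\subsection{Distributing the Entropy among the Phases}
\begin{lemma}\label{energy}
Let \eqref{lin} be stabilizable, and let $a_k>0$ satisfy $\prod_{k\in S}a_k>M(S)$ for all $S\ne\emptyset$. There are $\rho\in(0,1)$, weights $w_k>0$ and periodic gains $K_k$ such that
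\begin{equation}\label{closed}
y_{i+1}=\rho^{-1}(F_iy_i+w_ib_iv_i),\qquad v_i=K_iy_i+e_i
\end{equation}
is exponentially stable, and the response of $v$ to a unit impulse in $e$ at time $k$ satisfies $\sum_{i\ge k}v_i^2\le a_k^2$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}
For $p=1$ this is the classical relation between minimum-energy control and the Mahler measure (see \cite{elia}). The idea of sharing the entropy among inputs by rescaling them appears in \cite{qiu}.

\subsection{From Energy Bounds to Peak Bounds}
If the feedback $K_iy_i$ were rounded to the nearest level, the errors $e_i$ could add up coherently in a later input. We let the controller prevent this by choosing the interval in which each error will fall.

\begin{definition}[Steerable Set]
A set $E\subset\real^N$ is steerable if there are maps $c_k:\real^{k-1}\to\real$ such that $E$ contains every $e$ with
\[
|e_k-c_k(e_1,\dots,e_{k-1})|\le\tfrac12,\qquad k=1,\dots,N.
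\]
For $N=0$, steerable means non-empty.
\end{definition}

\begin{lemma}\label{rounding}
Let $\Omega\subset\real^N\times\real^l$ be bounded, open and convex. Let $\psi(e,z)\ge0$ be a bounded Borel function that vanishes outside $\Omega$ and is Lipschitz in $e$, uniformly in $z$. Suppose that
\[
\int\psi^2=1,\qquad\int\Big(\frac{\partial\psi}{\partial e_k}\Big)^2\le\frac{\pi^2}{16},\quad k=1,\dots,N.
\]
Then $\{e:(e,\bar z)\in\Omega\}$ is steerable, where $\bar z=\int z\,\psi^2$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{corollary}\label{peak}
Let $H$ be an $N\times N$ matrix with columns $H_k$, and let $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_N)$ have positive entries. Suppose that $\theta,R>0$ satisfy $\Delta_k^2(|H_k|^2/\theta^2+1/R^2)\le1/16$ for all $k$. Then the set
\[
\{e:\ |H\Delta e|_\infty<\theta/2,\ |\Delta e|_\infty<R/2\}
\]
is steerable.
\end{corollary}
\begin{proof}
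For $z\in\real^N$ put $u=H\Delta e+z$. Let $\Omega=\{(e,z):|u|_\infty<\theta/2,\ |\Delta e|_\infty<R/2\}$, and on $\Omega$ let
\[
\psi=C\prod_j\cos(\pi u_j/\theta)\prod_k\cos(\pi\Delta_ke_k/R),
\]
with $C$ such that $\int\psi^2=1$. In the variables $(e,u)$ this is a product of even functions, so its partial derivatives in these variables are orthogonal in $L^2$. By the chain rule, the derivative with respect to $e_k$ at fixed $z$ has squared norm $\pi^2\Delta_k^2(|H_k|^2/\theta^2+1/R^2)\le\pi^2/16$. By symmetry $\bar z=0$, and Lemma \ref{rounding} applies.
\end{proof}

\begin{remark}
The ingredients of Lemma \ref{rounding} come from discrepancy theory. Discarding short chords one direction at a time goes back to Banaszczyk and Szarek \cite{bs}. Rearranging a density along chords is from \cite{gfl}, and carrying the mean of an added coordinate through the induction is from \cite{kl}. The cosine density is used in \cite{sv}, and the Dirichlet energy in \cite{bandeira}. A related theorem on integer rounding in terms of Gram--Schmidt residuals is \cite[Theorem 4.9]{ercan}. What we need here is a causal strategy that leaves a whole interval free at every step. This is what makes the invariant sets convex.
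\end{remark}

\section{An Algorithm that Constructs the Regions}\label{alg}
Given $\Delta_k$ satisfying \eqref{rate}, the polytopes are obtained by a backward iteration of the type used in \cite{blanchini}:
\begin{enumerate}
\item Choose $a_k<1/(4\Delta_k)$ satisfying the hypothesis of Lemma \ref{energy}, and take $\rho,w_k,K_k$ from that lemma. Choose $\theta\in(0,1)$ and $R>0$ with $\Delta_k^2(a_k^2/\theta^2+1/R^2)\le1/16$ for all $k$. Put $\mathcal{I}=[-\frac{1+\theta}4,\frac{1+\theta}4]$.
\item Choose a cube $B$, centred at the origin, that contains all solutions of \eqref{closed} which start in the unit ball, at any phase, and have $|e_i|\le R/2$. Set $Y_k^0=B$.
\item Let $Y_k^{N+1}$ be the set of $y\in B$ for which there is $v\in\real$ such that, for both signs,
\begin{equation}\label{iter}
v\pm\tfrac12\Delta_k\in\mathcal{I},\qquad F_ky+w_kb_k(v\pm\tfrac12\Delta_k)\in\rho Y_{k+1}^N .
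\end{equation}
\item If $\sqrt\rho\,Y_k^N\subset Y_k^{N+1}$ for all $k$, return $Y_k=Y_k^{N+1}$ and $\lambda=\sqrt\rho$. Otherwise increase $N$ and go to step 3.
\end{enumerate}
Step 3 eliminates one variable from a system of linear inequalities. The proof of Theorem \ref{linear} shows that the iteration terminates and that the sets do not collapse.

The regions are small copies of pieces of the $Y_k$. Take $\Delta_k=1/(q_k+1)$. Let $(x'_k,\tau'_k)$ be a pattern close to $\Gamma$ with $\tau_k'<\tau(x_k')$, and let $\delta>0$ be small; both are specified in the proof of Theorem \ref{main}. For $v\in D_k$, assign the time $\tau'_k+\delta w_kv$ to the polytope
\begin{equation}\label{regions}
\{x'_k+\delta y:\ y\in Y_k,\ F_ky+w_kb_kv\in\lambda Y_{k+1}\}.
\end{equation}
A state that lies in several of these polytopes is given to the one with the largest time.

\section{Examples}
Theorem \ref{main} concerns a given pattern. With fewer regions, a scheme might still achieve the same update rate by behaving differently. We now give systems for which this is ruled out.

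\subsection{The Trade-Off between Regions and Updates}
Let $d\ge4$ be even and $n=d+1$. Write $x=(z,y)\in\real\times\real^d$, and consider
\begin{equation}\label{example}
\dot z=-\upsilon,\qquad\dot y=Ay+c\,\upsilon,\qquad\upsilon(x)=z,\qquad\phi=|x-\zeta|^2-\tfrac1{16}|\zeta|^2 .
\end{equation}
Here $A$ is block diagonal, with blocks $\left[\begin{smallmatrix}-1/2&\nu_j\\-\nu_j&-1/2\end{smallmatrix}\right]$ and distinct $\nu_j\in[d,2d]$. The vector $c$ has equal entries and $|c|=1/200$. The triggering function is that of \cite{tabuada}. It guarantees exponential stability, since $\phi\le0$ implies
\[
\tfrac12\tfrac{\mathrm{d}}{\mathrm{d}t}|\zeta|^2\le\big(-\tfrac12+\tfrac14+\tfrac1{160}\big)|\zeta|^2 .
\]
Let $T^\star(q)$ be the supremum of the numbers $T$ for which some scheme with at most $q$ regions in $\real^n$ achieves $\liminf_N\frac1N\sum_{i<N}T_i\ge T$ on a set of initial states of positive measure.

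\begin{theorem}\label{tradeoff}
For system \eqref{example} and every $q\ge2$,
\[
\min\Big\{\frac16,\ \frac{5\ln(q/4)}{3d}\Big\}\le T^\star(q)\le\frac{2\ln q}{d}.
\]
Moreover, given any $q$ times, for almost every initial state, every sequence of these times with $T_i\le\tau(x_i)$ satisfies $\limsup_N\frac1N\sum_{i<N}T_i\le2\ln q/d$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}
In this family, halving the number of updates requires roughly squaring the number of regions.

\subsection{A System for which Matching ETC Takes Exponentially Many Regions}
In the coordinate $v=y/z$, the proof of Theorem \ref{tradeoff} provides a pattern $(\bar v,\bar\tau)$ of period one, with $\bar\tau\in(\frac17,\frac16]$, $\bar\tau<\tau(\bar v)$ and $(F_0,b_0)$ controllable. Choose a row vector $K$ such that $F_0+b_0K$ is Schur. For $z\neq0$, add a second triggering condition, which fires when the elapsed time reaches $\max\{\frac18,\bar\tau+K(v-\bar v)\}$. This is a condition on $x$ and $\zeta$, because the first component of $\zeta(t;x)$ is $(1-t)z$.

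\begin{corollary}\label{curse}
For the ETC system with both triggering conditions there is an open cone with the following property. For every scheme with $q\ge2$ regions and almost every initial state in the cone from which the scheme runs forever, its long-run update rate is at least $d/(14\ln q)$ times that of ETC. In particular, a ratio of at most two requires $q\ge e^{d/28}$.
\end{corollary}
\begin{proof}
Near $\bar v$ the new inter-event time is $\bar\tau+K(v-\bar v)$. Hence $\bar v$ attracts an open cone, on which ETC makes fewer than $7$ updates per unit time in the long run. The new inter-event time is at most $\tau$, so Theorem \ref{tradeoff} applies. It shows that the scheme makes at least $d/(2\ln q)$ updates per unit time.
\end{proof}

\begin{remark}
The inter-event times of this system lie in $[\frac1{15d},\frac12]$ (see the proof of Theorem \ref{tradeoff}). Rounding them down to a geometric grid of ratio $1.01$ gives an isochronous partition with $O(\log n)$ regions, which loses at most one percent of the ETC time at every state. By Corollary \ref{curse}, it nevertheless makes $\Omega(n/\log\log n)$ times as many updates as ETC almost everywhere on the cone. The cone may be very thin; we claim no lower bound on its size.
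\end{remark}

\section{Conclusion and Future Work}
Under Assumption \ref{ass}, the number of regions needed to follow a periodic sampling pattern locally and robustly is determined, within a factor of four, by the expansion of the loop at frozen inter-event times. Higher accuracy costs no further regions in steady state, and the dimension enters only through that expansion. The best constant remains open, as do aperiodic patterns, patterns with repeated times, and the existence of regions that attain the bound with membership tests of polynomial cost.

\section*{Appendix}
We first collect the standard facts used in the proof of Lemma \ref{rounding}.

\subsection*{A. Rearrangements and an Uncertainty Inequality}
Let $\psi\ge0$ be a Lipschitz function on $\real$ with bounded support. Its decreasing rearrangement is
\begin{equation}\label{rearr}
\psi^\sharp(r)=\int_0^\infty\mathbf{1}\big[\,\mathrm{length}\{s:\psi(s)>t\}>r\,\big]\,dt,\qquad r>0.
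\end{equation}
Rearrangement preserves the $L^2$ norm, and does not increase $L^2$ or uniform distances \cite[Chapter 3]{liebloss}. We have $\psi^\sharp(r)=\psi^*(r/2)$, where $\psi^*$ is the symmetric decreasing rearrangement. Hence the P\'olya--Szeg\H{o} inequality \cite[Lemma 7.17]{liebloss} gives
\begin{equation}\label{ps}
\int_0^\infty\big((\psi^\sharp)'\big)^2\le\frac14\int_\real(\psi')^2 .
\end{equation}
The lowest eigenvalue of $-d^2/dr^2+r$ on $(0,\infty)$, with a Neumann condition at $0$, is the modulus $1.01879\ldots$ of the first zero of $\mathrm{Ai}'$ \cite[Section 9.9]{dlmf}. By scaling, every $g\in H^1(0,\infty)$ with bounded support satisfies
\begin{equation}\label{airy}
\int_0^\infty\big(t^{-2}(g')^2+t\,r\,g^2\big)\,dr\ge1.018\int_0^\infty g^2\,dr\qquad\text{for all }t>0.
\end{equation}

\subsection*{B. Technical Proofs}
\begin{proof}[\textbf{Proof of Lemma \ref{energy}}]
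\emph{Reduction.} Replace $(F_k,b_k)$ by $(F_k/\rho,b_k/\rho)$. The spaces $V_k(S)$ do not change, and $M(S)$ is continuous in $\rho$. Stabilizability implies that $\Pi$ is Schur on $\real^d/V_0(\Zp)$. For $\rho<1$ close to $1$, this property and the strict inequalities for the $a_k$ persist, and $\Pi$ has no eigenvalue on the unit circle.

Let $N_k$ be the subspace of states at phase $k$ whose free motion tends to zero. Then $F_k^{-1}(N_{k+1})=N_k$. The induced maps $\real^d/N_k\to\real^d/N_{k+1}$ are therefore injective, and by periodicity bijective. The quotient system has an expanding monodromy and the same numbers $M(S)$. Also $V_0(\Zp)+N_0=\real^d$, because $\Pi$ is both Schur and expanding on the quotient by this sum. A feedback that stabilizes the quotient system stabilizes the original one.

Thus we may assume that all $F_k$ are invertible, $\Pi$ is expanding, and $V_k(\Zp)=\real^d$. In this case $F_kV_k(S)=V_{k+1}(S)$. If now $d=0$, take $K_k=0$ and $w_k=1$; this suffices since $a_k>M(\{k\})\ge1$.

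\emph{A product formula.} For $s\in[0,1]^p$ define the periodic Gramians
\[
G_k(s)=\sum_{j\ge k}s_j\,\beta_{kj}\beta_{kj}^\top,\qquad\beta_{kj}=(F_j\cdots F_k)^{-1}b_j .
\]
The series converges, is linear in $s$, and satisfies
\begin{equation}\label{gram}
F_kG_kF_k^\top=G_{k+1}+s_kb_kb_k^\top .
\end{equation}
Let $S=\{k:s_k>0\}$. The range of $G_k(s)$ is $V_k(S)$. Indeed, the two spaces are generated from the same vectors by the negative and by the non-negative powers of the monodromy at phase $k$, and these powers have the same span by the Cayley--Hamilton theorem. For $k\in S$ define $\mu_k(s)\ge1$ by
\begin{equation}\label{mu}
\mu_k(s)^2=1+s_k\sup_{\xi\in\real^d}\big(2\xi^\top b_k-\xi^\top G_{k+1}(s)\xi\big)=1+s_kb_k^\top G_{k+1}(s)^{-1}b_k ,
\end{equation}
where the inverse is taken on $V_{k+1}(S)$, which contains $b_k$. Take determinants in \eqref{gram}, in orthonormal bases of the spaces $V_k(S)$, and multiply over one period. The determinants of the Gramians cancel, and we obtain
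\begin{equation}\label{product}
\prod_{k\in S}\mu_k(s)=\big|\det\Pi|_{V_0(S)}\big|=\frac{M(\Zp)}{M(S^c)} .
\end{equation}

\emph{Choice of the weights.} Let $\eta\in(0,1)$. Map $s\in[\eta,1]^p$ to the nearest point of $[\eta,1]^p$ to $(s_k+a_k-\mu_k(s))_k$. By Brouwer's theorem this map has a fixed point $s^\eta$. At this point,
\[
s_k^\eta>\eta\ \Rightarrow\ \mu_k(s^\eta)\le a_k,\qquad\qquad s_k^\eta<1\ \Rightarrow\ \mu_k(s^\eta)\ge a_k .
\]
We claim that for some $\eta$ all coordinates of $s^\eta$ exceed $\eta$. Otherwise, along a sequence $\eta\to0$, the points $s^\eta$ converge to some $s^*$ whose zero set $Z=\{k:s_k^*=0\}$ is non-empty. For $k\in Z$ we eventually have $\mu_k(s^\eta)\ge a_k$. For $k\notin Z$, the supremum in \eqref{mu} is lower semicontinuous in $s$, so $\liminf\mu_k(s^\eta)\ge\mu_k(s^*)$. Applying \eqref{product} to $s^\eta$ and to $s^*$ gives
\[
M(\Zp)\ge\prod_{k\in Z}a_k\prod_{k\notin Z}\mu_k(s^*)>M(Z)\,\frac{M(\Zp)}{M(Z)},
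\]
a contradiction. Hence there is $s$ with positive coordinates and $\mu_k(s)\le a_k$ for all $k$.

\emph{The feedback.} Put $w_k=\sqrt{s_k}$. Given $y$ at phase $k$, let $\xi=F_k^{-\top}G_k^{-1}y$ and $K_ky=-w_kb_k^\top\xi$. By \eqref{gram}, the next state for $e=0$ is $y^+=G_{k+1}\xi$. Thus $G_{k+1}^{-1}y^+=F_k^{-\top}G_k^{-1}y$, and the closed-loop monodromy is similar to $\Pi^{-\top}$, which is Schur. Again by \eqref{gram},
\[
y^\top G_k^{-1}y-(y^+)^\top G_{k+1}^{-1}y^+=\xi^\top(F_kG_kF_k^\top-G_{k+1})\xi=(K_ky)^2 .
\]
A unit impulse at time $k$ gives $v_k=1$ and $y_{k+1}=w_kb_k$. Summing the last identity yields $\sum_{i\ge k}v_i^2=\mu_k(s)^2\le a_k^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{rounding}}]
We use induction on $N$, for all $l$ at once. For $N=0$, the mean of a probability measure concentrated on an open convex set lies in that set.

Let $N\ge1$ and write $e=(y,s)$ with $s=e_N$. Define
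\[
\Omega'=\{(y,r,z):\ r>0,\text{ and }(y,s,z),\,(y,s+r,z)\in\Omega\text{ for some }s\}.
\]
As a projection of a bounded open convex set, $\Omega'$ is bounded, open and convex. A point with $r>0$ lies in $\Omega'$ exactly when the chord $\{s:(y,s,z)\in\Omega\}$ is longer than $r$.

Let $g(y,\cdot,z)$ be the decreasing rearrangement of $\psi(y,\cdot,z)$, extended by zero to $r\le0$. By \eqref{rearr}, $g$ is bounded and Borel and vanishes outside $\Omega'$. The $L^2$ norm is preserved on each line, so $\int g^2=1$ and $\int z\,g^2=\bar z$. Uniform distances do not increase, so $g$ is Lipschitz in $y$, uniformly in $(r,z)$. For $k<N$, let $\mathsf{T}_t$ denote translation by $t$ in the $k$-th coordinate. Since $L^2$ distances do not increase either,
\[
\|\mathsf{T}_tg-g\|_{L^2}\le\|\mathsf{T}_t\psi-\psi\|_{L^2}\le|t|\pi/4 .
\]
Fatou's lemma gives $\int(\partial g/\partial y_k)^2\le\pi^2/16$. The induction hypothesis thus applies to $\Omega'$ and $g$, with $(r,z)$ in place of $z$. It shows that
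\[
E'=\{y:(y,\bar r,\bar z)\in\Omega'\},\qquad\bar r=\int r\,g^2,
\]
is steerable.

Integrating \eqref{ps} over $(y,z)$ gives $\int_{r>0}(\partial g/\partial r)^2\le\pi^2/64$. Integrating \eqref{airy} with $t=2/3$ then gives
\[
\tfrac23\,\bar r\ge1.018-\tfrac{9\pi^2}{256}>0.671 .
\]
Hence $\bar r>1$. For every $y\in E'$, the chord $\{s:(y,s,\bar z)\in\Omega\}$ is therefore longer than $1$. Keep the maps $c_1,\dots,c_{N-1}$ of $E'$, and let $c_N(y)$ be the midpoint of this chord.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{linear}}]
We analyse the algorithm of Section \ref{alg}. By induction, the sets $Y_k^N$ are symmetric polytopes and decrease with $N$. By exponential stability, there is $r_0\in(0,1]$ such that every solution of \eqref{closed} with $e=0$ and initial state of norm at most $r_0$ satisfies $|v_i|\le(1-\theta)/4$ for all $i$. We claim that every $Y_k^N$ contains the ball of radius $r_0$.

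Fix $k$, $N$ and an initial state $y_k$ in this ball. Run \eqref{closed} at the times $i=k,\dots,k+N-1$, with $\Delta_ie_i$ in place of $e_i$. Then $v$ is the free response plus $H\Delta e$, where the columns of $H$ are truncated impulse responses. By Lemma \ref{energy}, the column for time $i$ has norm at most $a_i$. Corollary \ref{peak} provides maps $c_i$ such that all $v_i$ lie in $\mathcal{I}$ and all states lie in $B$, provided each $e_i$ is within $\frac12$ of $c_i$. Any initial segment of such a sequence can be completed, so the same holds for initial segments.

We show by backward induction on $j$ that every state reached in this way after $j$ steps lies in $Y_{k+j}^{N-j}$. For $j=N$ this set is $B$. For $j<N$, as $e_{k+j}$ ranges over its unit interval, $v_{k+j}$ ranges over a subinterval of $\mathcal{I}$ of length $\Delta_{k+j}$. All the resulting states lie in $Y_{k+j+1}^{N-j-1}$, which gives \eqref{iter}. The case $j=0$ is the claim.

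The sets $Y_k^N$ converge in the Hausdorff metric to their intersection $Y_k^\infty$, which is convex and contains the ball. For large $N$ we therefore have $\sqrt\rho\,Y_k^N\subset Y_k^\infty\subset Y_k^{N+1}$, and the algorithm stops. Let $y\in Y_k=Y_k^{N+1}$. By convexity, the whole interval given by \eqref{iter} leads into $\rho Y_{k+1}^N\subset\sqrt\rho\,Y_{k+1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(a) Let $m$ attain the minimum in \eqref{Q}. Apply Theorem \ref{linear} with $q_k=\lfloor4m_k\rfloor$ and $\Delta_k=1/(q_k+1)$. Let $r_0$ be the radius of a ball contained in all $Y_k$.

Let $\eta>0$ be small. If $\mathcal{D}=\emptyset$, put $(x_k',\tau_k')=(\bar x_k,\bar\tau_k)$. Otherwise, the implicit function theorem gives a pattern $(x'_k,\tau'_k)$ within $O(\eta)$ of $\Gamma$ such that $\tau_k'=\sigma_k(x_k')-\eta$. Put $\delta=\kappa\eta$, where $\kappa>0$ is a small constant, and consider the regions \eqref{regions}. There are at most $\sum_kq_k\le4Q$ of them. By Theorem \ref{linear} and \eqref{digits} they cover the sets $x'_k+\delta Y_k$, which are disjoint for small $\eta$.

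We check \eqref{admissible}. The times used on $x_k'+\delta Y_k$ are at most $\tau_k'+\delta w_k/2$. If $k\in\mathcal{D}$, then $\tau\ge\tau_k'+\eta-O(\delta)$ on this set, which suffices for small $\kappa$. If $k\notin\mathcal{D}$, then \eqref{admissible} follows for small $\eta$ from $\bar\tau_k<\tau(\bar x_k)$ and lower semicontinuity.

Since $\Phi$ is $\mathcal{C}^1$, we have, uniformly in $y\in Y_k$ and $v\in D_k$ as $\eta\to0$,
\[
\Phi(x_k'+\delta y,\ \tau_k'+\delta w_kv)=x_{k+1}'+\delta(F_ky+w_kb_kv)+o(\delta).
\]
The polytope $Y_{k+1}$ contains the $(1-\lambda)r_0$-neighbourhood of $\lambda Y_{k+1}$. For small $\eta$, the scheme therefore maps $x_k'+\delta Y_k$ into $x'_{k+1}+\delta Y_{k+1}$ under every perturbation of norm at most $(1-\lambda)r_0\delta/2$. All states and times remain within $C\eta$ of $\Gamma$, where $C$ does not depend on $\eta$. Take $\eta=\eps/C$ and $\gamma=(1-\lambda)r_0\kappa/(2C)$.

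For the lower bounds, let $\eps$ be so small that the intervals $[\bar\tau_k-\eps,\bar\tau_k+\eps]$ are disjoint. Let $q_k$ be the number of available times in the $k$-th interval, so that $\sum_kq_k\le q$. We may assume that all $q_k\ge1$, since otherwise no sequence $\eps$-follows $\Gamma$.

(b) Suppose that a scheme $\eps$-follows $\Gamma$ with margin $\gamma$. Within distance $\eps$ of the pattern, $\Phi$ differs from its linearization by $o(\eps)$. For small $\eps$ we can therefore choose $\omega_i$ in \eqref{perturbed}, step by step, to cancel this difference. Thus, for an open set of $y_0$, system \eqref{lin} has a solution with $|y_i|\le\eps$ for all $i$, whose inputs at phase $k$ lie in a fixed set of $q_k$ values.

Since $\sum_kq_k<Q$, some $S\ne\emptyset$ satisfies $1\le\prod_{k\in S}q_k<M(S)$. Let $P$ be the quotient map by $V_0(S^c)$, followed by the spectral projection onto the expanding subspace $U\ne\{0\}$ of the quotient. Then $P\Pi=\Pi_UP$ with $|\det\Pi_U|=M(S)$. The vector $Py_{Np}-\Pi_U^NPy_0$ depends only on the inputs at the phases in $S$, so it takes at most $(\prod_{k\in S}q_k)^N$ values. Hence $Py_0$ lies in a set of volume $O\big((\prod_{k\in S}q_k/M(S))^N\big)$. This tends to zero as $N\to\infty$, which is impossible for an open set of $y_0$.

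(c) Here $1\le\prod_kq_k\le(q/p)^p<e^{ph}$. Split $\real^d=E^u\oplus E^c$ according to whether the eigenvalues of $\Pi$ have modulus greater than one or not, and write $y=(y^u,y^c)$. Choose Euclidean norms on these spaces, and $\alpha_u>\alpha_c>1$, such that $|\Pi y|\ge\alpha_u|y|$ on $E^u$ and $|\Pi y|\le\alpha_c|y|$ on $E^c$. Call a set \emph{horizontal} if any two of its points satisfy $|y^c-\tilde y^c|\le|y^u-\tilde y^u|$.

Each choice of available times for one period defines a return map $g$ on the ball $|y|\le\eps$ around $\bar x_0$. As $\eps\to0$, uniformly in this choice,
\[
|g(y)-g(\tilde y)-\Pi(y-\tilde y)|\le o(1)\,|y-\tilde y| .
\]
Let $W$ be a compact horizontal subset of the ball. For small $\eps$, the set $g(W)$ is horizontal, and
\[
\big|(\Pi|_{E^u})^{-1}\big(g(y)^u-g(\tilde y)^u\big)\big|\ge(1-o(1))\,|y^u-\tilde y^u|\qquad\text{for }y,\tilde y\in W .
\]
So the projection $W^u$ is the image of $(\Pi|_{E^u})^{-1}g(W)^u$ under a $(1+o(1))$-Lipschitz map. Consequently,
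\[
\mathrm{vol}\,W^u\le(1+o(1))\,e^{-ph}\,\mathrm{vol}\,g(W)^u .
\]
Fix the times for $N$ periods, and fix a slice $y^c=\text{const}$. The points of the slice that stay within $\eps$ of the pattern for these $N$ periods form a compact horizontal set. Applying the last inequality $N$ times bounds its volume by a constant times $\big((1+o(1))e^{-ph}\big)^N$. There are at most $(q/p)^{pN}$ choices of times. For small $\eps$, the total volume tends to zero as $N\to\infty$. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{global}}]
Keep the notation of the proof of Theorem \ref{main}(a), and use its scheme on the sets $x_k'+\delta Y_k$. Since $\Gamma$ is exponentially attracting, there are norms $|\cdot|_k$ and constants $r>0$, $\chi<1$ and $L$, independent of small $\eta$, such that on the disjoint sets $U_k=\{x:|x-x_k'|_k\le r\}$,
\[
|\Phi(x,\tau(x)-\eta)-x'_{k+1}|_{k+1}\le\chi|x-x_k'|_k,\qquad|\tau(x)-\eta-\tau_k'|\le L|x-x_k'|_k .
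\]
We take $r$ so small that the times below are positive and lie where $\Phi$ is $\mathcal{C}^1$. On the rest of $U_k$, round $\tau(x)-\eta$ down to the set
\[
\{\tau_k'\pm Lr(1+\vartheta)^{-j}:\ 0\le j\le j_{\max}\}.
\]
This respects \eqref{admissible}. The rounding error is at most $\vartheta L|x-x_k'|_k+2Lr(1+\vartheta)^{-j_{\max}}$. Outside $x_k'+\delta Y_k$, the distance $|x-x_k'|_k$ is at least a constant multiple of $\eps$. Hence, for a small fixed $\vartheta$ and some $j_{\max}=O(\log(1/\eps))$, each sample multiplies this distance by at most $(1+\chi)/2$. A trajectory in $\bigcup_kU_k$ therefore enters $\bigcup_k(x_k'+\delta Y_k)$.

By compactness, there is $N$ such that $N$ samples of ETC take all of $\mathcal{B}$ to within $r/2$ of the pattern. The states visited form a compact subset of the basin. On a compact neighbourhood of this subset, outside the $U_k$, round $\tau$ down to a finite grid. By uniform continuity, a sufficiently fine grid, independent of $\eps$, brings every trajectory from $\mathcal{B}$ into $\bigcup_kU_k$ within $N$ samples.
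\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{tradeoff}}]
We have $\zeta(t;x)=\big((1-t)z,\ e^{At}y+\beta(t)z\big)$, where $\beta(t)=\int_0^te^{As}c\,ds$. The matrix $e^{t/2}e^{At}$ is orthogonal, and $|\beta(t)|\le t/200$.

\emph{Inter-event times.} At $t=\frac12$ we have $|\zeta|\le(e^{-1/4}+\frac1{400})|x|<\frac45|x|$, so $|x-\zeta|>|\zeta|/4$. Hence $\tau<\frac12$. On $[0,\frac12]$ we have $|\dot\zeta|\le3d|x|$, and an event requires $|x-\zeta|\ge|x|/5$. Hence $\tau\ge1/(15d)$. If $z=0$ and $t=1/(2d)$, then $\nu_jt\in[\frac12,1]$, so
\[
|x-\zeta|\ge e^{-t/2}\sin(\tfrac12)\,|y|>|\zeta|/4 .
\]
By compactness, $\tau(x)<1/(2d)$ whenever $|y|/|z|$ is large enough.

\emph{Upper bound.} The hyperplane $z=0$ has measure zero. In the coordinate $v=y/z$,
\[
\Phi(v,t)=\frac{e^{At}v+\beta(t)}{1-t},\qquad\det\partial_v\Phi=\Big(\frac{e^{-t/2}}{1-t}\Big)^d\ge e^{dt/2}.
\]
If $|v|\ge1/50$, then $|\Phi(v,t)|\ge\frac{1-3t/4}{1-t}|v|\ge(1+t/4)|v|$. So a trajectory that uses finitely many times and reaches $|v|\ge1/50$ satisfies $|v_i|\to\infty$. Its inter-event times are eventually below $1/(2d)$, which is less than $2\ln q/d$.

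For the other trajectories, fix $T>2\ln q/d$. Consider a word of $N$ times with sum at least $NT$. The set of $v_0$ that it maps into the ball $|v|\le1/50$ has volume $O(e^{-dNT/2})$. There are at most $q^N$ words, and $\sum_Nq^Ne^{-dNT/2}<\infty$. By the Borel--Cantelli lemma, almost every $v_0$ lies in such a set for only finitely many $N$. Letting $T$ decrease to $2\ln q/d$ along a sequence proves the last statement of the theorem, and with it the upper bound.

\emph{Lower bound.} For $t\in(0,\frac16]$, the map $\Phi(\cdot,t)$ has the fixed point $\bar v=((1-t)I-e^{At})^{-1}\beta(t)$. Since $e^{-t/2}-(1-t)\ge t/2$, we have $|\bar v|\le1/100$. For $x=(1,\bar v)$ and $s\le t$,
\[
|x-\zeta(s;x)|\le\tfrac16+\tfrac2{100}+\tfrac1{1200}<\tfrac5{24}\le\tfrac14|\zeta(s;x)| .
\]
Thus $(\bar v,t)$ is a pattern with $t<\tau(\bar v)$. Its linearization is
\[
F_0=\frac{e^{At}}{1-t},\qquad b_0=\frac{Ae^{At}\bar v+e^{At}c+\bar v}{1-t}.
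\]
For an eigenvalue $a$ of $A$, let $c_a\ne0$ be the corresponding coordinate of $c$ in a complex eigenbasis. The coordinate of $b_0$ is
\[
c_a\,\frac{e^{at}(1-at)-1}{a\,(1-t)\,(1-t-e^{at})}.
\]
For all but finitely many $t\in(0,\frac16]$, these coordinates are non-zero and the numbers $e^{at}$ are distinct. Then $(F_0,b_0)$ is controllable, and Assumption \ref{ass} holds. Since $-\ln(1-t)\le1.1t$ on $(0,\frac16]$, we have $Q=(e^{-t/2}/(1-t))^d\le e^{3dt/5}$. If $t\le5\ln(q/4)/(3d)$, then $4Q\le q$. Theorem \ref{main}(a) then gives $T^\star(q)\ge t-\eps$ for all small $\eps$. Taking the supremum over such $t$ proves the lower bound, which is trivial for $q\le4$.
\end{proof}

\subsection*{C. Non-Homogeneous Systems}
For non-homogeneous systems, the partition of \cite{source} can leave a neighbourhood of the origin uncovered. Theorem \ref{main} applies along patterns that converge to the origin, as follows. Let $f,\upsilon\in\mathcal{C}^2$ vanish at the origin, and let $\phi$ be a quadratic form. Write $x=r\theta$ with $|\theta|=1$ and $r\in\real$, and identify $(\theta,r)$ with $(-\theta,-r)$. Then
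\[
\zeta(t;r\theta)=r\Psi,\qquad\Psi=\int_0^1\partial_x\zeta(t;sr\theta)\,\theta\,ds .
\]
The map $\Phi((\theta,r),t)=(\Psi/|\Psi|,\ r|\Psi|)$ is $\mathcal{C}^1$ wherever $\Psi\ne0$. The triggering function equals $r^2\phi(\Psi,\theta-\Psi)$, so $\tau$ extends to $r=0$.

On $r=0$ these are the sample map and the inter-event time of the linearized loop. Consider a pattern of the linearized loop that satisfies Assumption \ref{ass}, has transversal events at the phases in $\mathcal{D}$, and contracts the state over one period. At $r=0$ the derivative of $\Phi$ is block triangular, and the coordinate $r$ adds one eigenvalue of modulus less than one. Hence Assumption \ref{ass} holds for the nonlinear loop, with the same $h$ and $Q$. For small $\eps$, the unperturbed trajectories that $\eps$-follow the pattern converge to the origin exponentially.

\end{document}
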